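# Isolated curves and the uniform estimation of extreme functional expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of extreme expectiles given a functional covariate are analysed at one fixed curve, but are computed in practice at every observed curve. We determine the cost of this step for Gaussian covariates in a Hilbert space. We first prove a Gumbel limit, with explicit constants, for the largest nearest-neighbour distance in the sample, for every covariance operator of rank at least two. Its leading term $r_n$ governs the estimation problem. Consider infinite rank, Pareto-type conditional laws with an $L$-Lipschitz tail index, and levels $\beta_n$ with $1-\beta_n$ below a suitable negative power of $\log n$. Given the covariates, the minimax value of the largest logarithmic error is then equivalent to $Lr_n\log(1/(1-\beta_n))$. Without conditioning, we obtain the same rate for polynomially decaying eigenvalues, and the same rate and constant for exponentially decaying ones. For the Brownian bridge, $r_n\sim\sqrt{3/2}\,(4\pi^2\log n)^{-1/6}$, against a rate $(\log n)^{-1/2}$ at the mean curve.

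**Keywords.** Conditional tail index, expectiles, extrapolation, functional data, Gaussian measures, minimax lower bound, nearest neighbours.

## 1 Introduction

Expectiles, due to Newey and Powell (1987), are risk measures that respond to the size of large losses as well as to their frequency. The expectile of level $\beta\in(0,1)$ of an integrable variable $Y$ is the solution $z$ of
$$\beta\,\mathbb E(Y-z)_+=(1-\beta)\,\mathbb E(z-Y)_+ .$$
For heavy-tailed $Y$, high expectiles and high quantiles are asymptotically proportional (Bellini et al., 2014). They can therefore be extrapolated by the device of Weissman (1978), see Daouia et al. (2018).

Building on Gardes and Girard (2012), Girard et al. (2022) develop this method when $Y$ is observed together with a curve $X$. Their theorems concern one fixed curve. For small ball probabilities of order $\exp(-h^{-\tau_1})$, their Example 2 gives rates approaching $(\log n)^{-1/\tau_1}$. Their applications ask for more. The analysis of Bitcoin returns in their Section 7 reports an extreme expectile at each observed curve $X_i$. The cross-validation rule in their Section 6.1 searches over bandwidths no smaller than
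$$H_n=\max_{i\le n}\min_{j\ne i}\|X_i-X_j\|,$$
and they remark that one isolated curve can disturb it. We ask how large $H_n$ is, and how far the pointwise theory can be made uniform over the sample.

In finite dimension, Gumbel limits for $H_n$ are known for standard normal vectors (Penrose, 1998), for a class of bivariate laws including elliptical ones (Hsing and Rootzén, 2005), and for isotropic Weibull-type densities (Gupta and Iyer, 2010). These arguments use a Lebesgue density, and we know of no limit law in infinite dimension. There, Dereich and Lifshits (2005) study the typical probability of a randomly centred ball, whereas we need its lower extremes. Grill (1992) and Talagrand (1992) measure the distance from Brownian paths to a Cameron–Martin ball. After rescaling, their exponent $2/3$ matches the exponent $1/6$ found below.

On the statistical side, Mas (2012) and Meister (2016) give pointwise or integrated lower bounds for functional regression. Ferraty et al. (2010) give uniform upper bounds on sets where small ball probabilities are comparable, which is far from true over a Gaussian sample. In extremal regression, Daouia et al. (2023) obtain optimal pointwise rates in finite dimension, and Chaouch and Bouchentouf (2026) treat functional location-scale models. None of these results identifies the effect of isolated curves.

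Section 2 sets out the model. Section 3 gives the limit law of $H_n$ for all Gaussian covariates of rank at least two. Section 4 derives lower bounds for all estimators. Section 5 shows that, in infinite rank, a suitably tuned version of the indirect estimator of Girard et al. (2022) attains the conditional bound with its constant. It also examines their direct estimator and the cross-validation grid. The proofs are in the Appendix.

## 2 Notation and assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)\in E\times\mathbb R$, where $E$ is a real separable Hilbert space. We always make the following assumption.

$(\mathcal G)$ $X=\sum_{j=1}^d\sqrt{\lambda_j}Z_j\varphi_j$, where $2\le d\le\infty$, $(\varphi_j)$ is an orthonormal basis of $E$, the $Z_j$ are independent standard normal variables, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j<\infty$.

A finite $d$ covers principal component semi-metrics with known eigenfunctions. Let $m$ be the multiplicity of $\lambda_1$, and $\kappa=\prod_{j>m}(1-\lambda_j/\lambda_1)^{-1/2}$. We write $B(x,h)$ for the closed ball and $\pi(x,h)=\mathbb P(X\in B(x,h))$. For $s>0$, put
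$$a_j(s)=\frac{s\lambda_j}{1+s\lambda_j},\qquad D(s)=\sum_j\log(1+s\lambda_j),\qquad A_1(s)=\sum_ja_j(s),\qquad A_2(s)=\sum_ja_j(s)^2 .$$
The function $D-A_1$ increases continuously from $0$ to $\infty$. Hence, for $n\ge3$, a unique $s_n$ solves
$$D(s_n)-A_1(s_n)=2T_n+\log\log n,\qquad\text{where } T_n=\frac{\log n}{\lambda_1s_n}. \tag{2.1}$$
Our rate of convergence is
$$r_n=\left(\frac{2(A_1(s_n)+T_n)}{s_n}\right)^{1/2}.$$

Let $\bar F(\cdot|x)$ and $e(\cdot|x)$ be the survival and expectile functions of $Y$ given $X=x$. Fix $0<\gamma_-<\gamma_+<1$, $L,\nu>0$ and $M_0\ge1$. The class $\mathcal P$ consists of the conditional distributions satisfying the next condition.

$(\mathcal H)$ There are an $L$-Lipschitz function $\gamma:E\to[\gamma_-,\gamma_+]$ and an $M_0$-Lipschitz function $\log\theta:E\to[-M_0,M_0]$ such that, for all $x\in E$ and $z\ge M_0$,
$$\left|\frac{\bar F(z|x)}{\theta(x)z^{-1/\gamma(x)}}-1\right|\le M_0z^{-\nu}\qquad\text{and}\qquad\mathbb E[Y_-|X=x]\le M_0 .$$

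This is a uniform counterpart of the second-order and Lipschitz conditions of Girard et al. (2022). It allows the conditional Pareto laws $\bar F(z|x)=z^{-1/\gamma(x)}$, $z\ge1$, and our lower bounds use only these.

Given $\beta_n\to1$ and positive estimators $\hat e_1,\dots,\hat e_n$, we set
$$\mathcal L_n=\max_{i\le n}\left|\log\frac{\hat e_i}{e(\beta_n|X_i)}\right|,\qquad\Lambda_n=\log\frac1{1-\beta_n},\qquad\mathcal X_n=(X_1,\dots,X_n).$$

## 3 The largest nearest-neighbour distance

Let $H_{n,k}$ be the largest distance from an observed curve to its $k$th nearest neighbour, so that $H_n=H_{n,1}$.

**Theorem 1.** *Assume that $(\mathcal G)$ holds, and let*
$$c_n=\log\left(\frac{\kappa\sqrt{2\pi}}{\Gamma(m/2)}\;T_n^{m/2}\;\frac{2T_n+\frac32A_2(s_n)}{\sqrt{2T_n+A_2(s_n)}}\right).$$
*Then, for every $\xi\in\mathbb R$,*
$$\mathbb P\left(\frac{s_n}2\,(H_n^2-r_n^2)-c_n\le\xi\right)\to\exp(-e^{-\xi}).$$
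*In particular, $H_n/r_n\to1$ in probability. If $d=\infty$, then also $H_{n,k_n}/r_n\to1$ in probability whenever $\log k_n=o(T_n)$, which allows every power of $\log n$.*

No regularity of the eigenvalues is needed. We always have $r_n\to0$ and $r_n\sqrt{\log n}\to\infty$ (Lemma 1), however smooth the process is. If $d<\infty$, then
$$r_n\sim(d-1)\sqrt{\lambda_1}\,\frac{\log\log n}{\sqrt{2\log n}},$$
in agreement with Penrose (1998). We give three infinite-dimensional examples.

**Example 1.** If $\lambda_j\asymp e^{-bj}$ with $b>0$, then $D(s)\sim(\log s)^2/(2b)$ and $A_1(s)=O(\log s)$. Therefore
$$r_n\sim\frac{\sqrt{2\lambda_1}}{4b}\,\frac{(\log\log n)^2}{\sqrt{\log n}} .$$

**Example 2.** If $\lambda_j\sim\lambda j^{-b}$ with $b>1$, then $D(s)\sim C_bs^{1/b}$ with $C_b=\pi\lambda^{1/b}/\sin(\pi/b)$, and $A_1(s)\sim D(s)/b$. Therefore
$$r_n^2\sim\Big(1+\frac1b\Big)C_b\left(\frac{\lambda_1C_b(1-1/b)}{2\log n}\right)^{(b-1)/(b+1)} .$$
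Since $\mathbb Ee^{-s\|X\|^2/2}=e^{-D(s)/2}$, de Bruijn's Tauberian theorem (Bingham et al., 1989, Section 4.12) gives $-\log\pi(0,h)\sim Ch^{-\tau_1}$ with $\tau_1=2/(b-1)$. In these terms,
$$r_n\asymp(\log n)^{-1/(2+2\tau_1)},$$
to be compared with the pointwise rate $(\log n)^{-1/\tau_1}$.

**Example 3.** For the Brownian bridge in $L^2[0,1]$, we have $\lambda_j=(\pi j)^{-2}$, $m=1$, $\kappa=\sqrt2$ and $D(w^2)=\log(\sinh(w)/w)$. Put $w_n=(4\pi^2\log n)^{1/3}$ and $w=\sqrt{s_n}$. Then (2.1) gives $w=w_n+O(\log\log n)$ and $T_n\sim A_2(s_n)\sim w/4$, so that
$$\frac{s_nr_n^2}2+c_n=w-\frac{w_n^3}{4w^2}-\log\frac{8\sqrt3\log n}7+o(1).$$
The function $1/w-w_n^3/(4w^4)$ is stationary at $w_n$. It follows that
$$\frac{w_n^2}2H_n^2-\frac{3w_n}4+\log\frac{8\sqrt3\log n}7$$
converges to the standard Gumbel distribution.

## 4 Lower bounds for extreme functional expectiles

At an isolated curve, the tail index can be moved by $LH_n$ while changing the law of a single response. Extrapolation multiplies this change by $\Lambda_n$, which gives the first part of the next result. In the second part, the distribution must be chosen before the curves are drawn, and a different construction is needed.

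**Theorem 2.** *Assume that $(\mathcal G)$ holds and let $\beta_n\to1$. Consider any sequence of estimators, possibly depending on the law of $X$.*

*i) For every $c<1$,*
$$\sup_{\mathcal P}\ \mathbb P(\mathcal L_n\ge cLr_n\Lambda_n\mid\mathcal X_n)\to1\quad\text{in probability}.$$

*ii) The convergence*
$$\sup_{\mathcal P}\ \mathbb P(\mathcal L_n\ge cLr_n\Lambda_n)\to1$$
*holds for every $c<1$ in Example 1. In Example 2 it holds for some $c>0$ depending only on the eigenvalues.*

At the level $\beta_n=1-1/n$, one has $r_n\Lambda_n\to\infty$ for every Gaussian covariate satisfying $(\mathcal G)$. The worst-case error in part i) thus diverges even when only two principal components matter. We do not determine the best constant in part ii) for Example 2.

## 5 Optimal extrapolation and bandwidth choice

Let $\hat q_n(\cdot|x)$ and $\hat e_n(\cdot|x)$ be the empirical quantile and expectile functions of the responses in a neighbourhood of $x$. This corresponds to the uniform kernel. For a fixed $J\ge2$, the tail index estimator of Gardes and Girard (2012) is
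$$\hat\gamma(x)=\frac1{\log(J!)}\sum_{j=1}^J\log\frac{\hat q_n(1-(1-\alpha_n)/j\,|x)}{\hat q_n(\alpha_n|x)} .$$
The indirect and direct estimators of Girard et al. (2022) are
$$\tilde e^W(x)=\Big(\frac{1-\alpha_n}{1-\beta_n}\Big)^{\hat\gamma(x)}\big(\hat\gamma(x)^{-1}-1\big)^{-\hat\gamma(x)}\hat q_n(\alpha_n|x),\qquad\hat e^W(x)=\Big(\frac{1-\alpha_n}{1-\beta_n}\Big)^{\hat\gamma(x)}\hat e_n(\alpha_n|x).$$
We set them to 1 when they are undefined or nonpositive. Put $\delta=\gamma_-\min(\nu,1)$ and fix $a\ge1/(2\delta)$. We use the $k_n$ curves nearest to $x$, with
$$1-\alpha_n=(\log n)^{-a},\qquad k_n=\lceil(\log n)^{a+2}\rceil. \tag{5.1}$$

**Theorem 3.** *Assume that $(\mathcal G)$ holds with $d=\infty$, that (5.1) holds and that $\beta_n\ge\alpha_n$. Let $\hat e_i=\tilde e^W(X_i)$, computed with or without the $i$th observation. Then, for every $c>1$,*
$$\sup_{\mathcal P}\ \mathbb P(\mathcal L_n>cLr_n\Lambda_n\mid\mathcal X_n)\to0\quad\text{in probability},$$
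*and hence $\sup_{\mathcal P}\mathbb P(\mathcal L_n>cLr_n\Lambda_n)\to0$.*

The tuning (5.1) involves neither $L$ nor the covariance operator. In Examples 1 and 2, for $\beta_n\ge\alpha_n$, Theorems 2 and 3 show that all $n$ expectiles can be estimated with vanishing relative error, uniformly over $\mathcal P$, if and only if $r_n\Lambda_n\to0$.

For the Brownian bridge, this condition reads $\Lambda_n=o((\log n)^{1/6})$. At $x=0$, the $k_n$ nearest curves lie within distance $O_{\mathbb P}((\log n)^{-1/2})$, and inequality (A.9) shows that $\Lambda_n=o((\log n)^{1/2})$ is enough there.

Under the conditions of Theorems 2 and 3 of Girard et al. (2022), the direct and indirect estimators share the same pointwise limit. Their uniform errors can be very different.

**Proposition 1.** *In the setting of Theorem 3, suppose that $\Lambda_n=O(\log n)$ and that $Y$ is independent of $X$ and Pareto distributed with index $\gamma_0\in[\gamma_-,\gamma_+]$. If $\hat e_i=\hat e^W(X_i)$ is computed with the $i$th observation included, then $\mathcal L_n\ge(\gamma_0-o_{\mathbb P}(1))\log n$.*

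Finally, a global bandwidth of at least $H_n$ carries the effect of isolated curves to the centre of the distribution.

**Proposition 2.** *In Example 2, let $Y$ be conditionally Pareto with $\gamma(x)=\min(\gamma_-+L\|x\|,\gamma_+)$. Let $\alpha_n\to1$ be deterministic, with $1-\alpha_n\ge n^{-1/4}$. If $\hat\gamma(0)$ is computed on $B(0,\hat h)$, for any data-driven $\hat h\ge H_n$, then*
$$\hat\gamma(0)-\gamma(0)\ge(1-o_{\mathbb P}(1))\,Lr_n .$$

In this example, no rule that selects from a grid starting at $H_n$ can approach the pointwise rate $(\log n)^{-1/\tau_1}$.

## A Appendix: proofs

By rescaling, we assume that $\lambda_1=1$. We write $t=\log n$ and $T=T_n=t/s_n$. Without an argument, $D,A_1,A_2$ are evaluated at $s_n$, so that
$$D=A_1+2T+\log t. \tag{A.1}$$
The positive constants $c,C$ may change from line to line, $n$ is taken large, and $\phi$ is the standard normal density.

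### A.1 Preliminary results

**Lemma 1.** *We have $s_n\to\infty$, $D/s_n\to0$, $\liminf T/\log t\ge(d-1)/2$ and $A_2=O(T)$. Consequently $e^{c_n}\asymp T^{(m+1)/2}$, $r_n\to0$ and $r_n\sqrt t\to\infty$.*

*Proof.* Equation (A.1) forces $s_n\to\infty$, and $D(s)/s\to0$ by dominated convergence. The terms of $D-A_1=\sum_j(-\log(1-a_j)-a_j)$ are at least $a_j^2/2$, so $A_2\le4T+2\log t$. Keeping only a finite number $d'\le d$ of these terms gives
$$2T+\log t\ge d'\log s_n-O(1)=d'(\log t-\log T)-O(1).$$
This proves the lower bound on $T$, and hence $A_2=O(T)$. Finally, $2T^2/t\le r_n^2\le2D/s_n$. $\square$

The next lemma is a uniform version of the saddle-point method for small balls of Sytaya (1974) and Lifshits (1997).

**Lemma 2.** *Let $a_j\in[0,1]$ and $\zeta_j\in\mathbb R$, with $a_1\ge1/2$ and $\sum a_j(1+\zeta_j^2)<\infty$. For independent standard normal $\eta_j$, let $Q=\frac12\sum a_j(\eta_j-\zeta_j)^2$, whose mean and variance are*
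$$M=\tfrac12\sum a_j(1+\zeta_j^2),\qquad V^2=\tfrac12\sum a_j^2(1+2\zeta_j^2).$$
*Put $\Pi(y)=\mathbb E[e^{Q-y}\mathbb 1_{\{Q\le y\}}]$. As $V\to\infty$, uniformly in the parameters,*
$$\sup_y|V\Pi(y)-\phi((y-M)/V)|\to0.$$
*Moreover, $V\Pi(M)\ge c$ always holds, for an absolute constant $c$.*

*Proof.* The function $\Pi$ is the continuous density of $Q$ plus an independent standard exponential variable. The characteristic function $\chi$ of $Q-M$ satisfies
$$|\chi(u)|=\prod_j(1+a_j^2u^2)^{-1/4}\exp\Big(-\frac{a_j^2\zeta_j^2u^2}{2(1+a_j^2u^2)}\Big).$$
This is at most $e^{-V^2u^2/4}$ for $|u|\le1$. Each factor decreases in $|u|$ and $a_1\ge1/2$, so it is at most $2e^{-V^2/4}|u|^{-1/2}$ for $|u|\ge1$.

For $r\ge2$, the $r$th cumulant of $Q$ is $\frac12(r-1)!\sum a_j^r(1+r\zeta_j^2)\le r!\,V^2/2$. Hence $\chi(u/V)\to e^{-u^2/2}$, uniformly in the parameters. The first claim follows by dominated convergence in
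$$V\Pi(y)=\frac1{2\pi}\int e^{-iu(y-M)/V}\frac{\chi(u/V)}{1-iu/V}\,du,$$
where the range $|u|>V$ contributes $O(Ve^{-V^2/4})$.

It remains to prove the second claim for bounded $V$. Since $V^2\ge1/8$, we have $\mathbb E(Q-M)^4\le3V^4+12V^2\le CV^4$. Hölder's inequality gives $\mathbb E(M-Q)_+=\frac12\mathbb E|Q-M|\ge cV$, and the Cauchy–Schwarz inequality then gives $\mathbb P(Q\le M)\ge c$. By Jensen's inequality on this event, $\Pi(M)\ge ce^{-V/c}$. $\square$

For $x=\sum x_j\varphi_j$ and $s\ge1$, put $\zeta_j(s,x)=x_j/\sqrt{\lambda_j(1+s\lambda_j)}$. Let $M_s,V_s,\Pi_s$ be the quantities of Lemma 2 built from $a_j(s)$ and $\zeta_j(s,x)$, and set
$$W_s=\frac s2\sum_j\lambda_j\zeta_j(s,x)^2,\qquad\ell(s)=\frac{D(s)}2+W_s-\frac{sh^2}2 .$$
We have $\mathbb Ee^{-s\|X-x\|^2/2}=e^{-D(s)/2-W_s}$. After tilting by this exponential, $s\|X-x\|^2/2$ has the law of $Q$. This gives the first identity below, and differentiation gives the others:
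$$\pi(x,h)=e^{-\ell(s)}\,\Pi_s(sh^2/2),\qquad s\ell'(s)=M_s-sh^2/2,\qquad s^2\ell''(s)=-V_s^2. \tag{A.2}$$

We also tilt the centre of the ball. The $\zeta_j(s,X)$ are independent centred normal variables with variances $1/(1+s\lambda_j)$. Thus, with $S=\frac12\sum\lambda_jZ_j^2$,
$$\mathbb Ef(\zeta(s,X))=e^{D(s)/2}\,\mathbb E[f(Z)e^{-sS}]\qquad\text{for }f\ge0. \tag{A.3}$$
On the right-hand side, $W_s$ becomes $sS$. Let $g$ be the density of $S$, and put $\bar g(u)=(1+u)^{m/2-1}e^{-u}$. The equivalent in part i) below is due to Zolotarev (1961).

**Lemma 3.** *i) We have $g\le C\bar g$, and $g(u)\sim\kappa u^{m/2-1}e^{-u}/\Gamma(m/2)$ as $u\to\infty$.*

*ii) As $u\to\infty$, the law of $(Z_j)_{j>m}$ given $S=u$ converges in total variation to $\tilde{\mathbb P}=\bigotimes_{j>m}\mathcal N(0,(1-\lambda_j)^{-1})$.*

*iii) For all $s$ and almost all $u>0$,*
$$\mathbb E\Big[\Big(\sum_ja_j(s)^2Z_j^2\Big)^2\,\Big|\,S=u\Big]\,g(u)\le C(u+A_2(s))^2\,\bar g(u).$$

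*Proof.* Let $S'=\frac12\sum_{j>m}\lambda_jZ_j^2$. The variable $S-S'$ is independent of $S'$ and gamma distributed with shape $m/2$. Therefore
$$g(u)=\frac{\kappa u^{m/2-1}e^{-u}}{\Gamma(m/2)}\,\tilde{\mathbb E}F_u,\qquad F_u=(1-S'/u)^{m/2-1}\mathbb 1_{\{S'<u\}},$$
and the conditional law in ii) has density $F_u/\tilde{\mathbb E}F_u$ with respect to $\tilde{\mathbb P}$. For i) and ii), it suffices to show that $g$ is bounded and that $F_u\to1$ in $L^1(\tilde{\mathbb P})$.

This is clear if $m\ge2$. If $m=1$, the $\tilde{\mathbb P}$-density of $\lambda_2Z_2^2/2$ is at most $Cr^{-1/2}e^{-cr}$. Integrating over this variable first gives, for small $c$,
$$\sup_u\tilde{\mathbb E}\big[e^{cS'}(u-S')^{-1/2}\mathbb 1_{\{S'<u\}}\big]<\infty .$$
So $g$ is bounded, and the event $\{S'>u/2\}$ contributes $o(1)$ to $\tilde{\mathbb E}F_u$. Bounded convergence applies on its complement.

For iii), the terms with $j\le m$ sum to at most $2u$. The square of the remaining sum is at most $A_2(s)\sum_{j>m}a_j(s)^2Z_j^4$. Weighting by $Z_j^4/3$ turns $Z_j^2$ into a $\chi_5^2$ variable. It thus adds $\lambda_j\Xi$ to $S$, where $\Xi$ is an independent gamma variable with shape 2. For $j>m$ we obtain
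$$\mathbb E[Z_j^4|S=u]\,g(u)=3\,\mathbb Eg(u-\lambda_j\Xi)\le C\bar g(u)\,\mathbb E\big[(1+\Xi)^{1/2}e^{\lambda_{m+1}\Xi}\big]\le C\bar g(u).\qquad\square$$

Define $h=h_n(\xi)$ by
$$y:=s_nh^2/2=A_1+T+c_n+\xi,$$
where $-\xi_0\le\xi\le T$ and $\xi_0$ is fixed. Then $y=O(D)$ and $h\to0$. Put $\mathcal C_\tau=\{x:n\pi(x,h)\le\tau\}$.

The function $\ell$ is strictly concave, with $\ell'(s)\ge1/(2+2s)-h^2/2$ and $\ell'(\infty)=-h^2/2$. It therefore has a unique maximiser $s_*=s_*(x)\ge h^{-2}-1$. Write $V_*=V_{s_*}>1/3$.

The function $V_s^2/s^2$ decreases and $sV_s^2$ increases. Hence $V_s\asymp V_*$ for $|\log(s/s_*)|\le3$, with absolute constants. In this range, (A.2), Lemma 2 at $s_*$ and Taylor's formula give
$$\frac1{\pi(x,h)}\le CV_*e^{\ell(s_*)}\le CV_s\exp\big(\ell(s)+CV_*^2\log^2(s/s_*)\big). \tag{A.4}$$
The next lemma controls the random saddle point $s_*(X)$ through
$$R(x)=V_*/\sqrt T+\sqrt T\,|\log(s_*/s_n)| .$$

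**Lemma 4.** *Uniformly in $-\xi_0\le\xi\le T$ and $1\le\tau\le e^{2D}$,*
$$n\,\mathbb E\big[(1+R(X))\mathbb 1_{\{X\in\mathcal C_\tau\}}\big]\le C\tau e^{-\xi/2}.$$

*Proof.* Write $\rho=s/s_n$, $\Delta=\rho+1/\rho-2$ and $U_s=V_s/\sqrt T$. Let $I$ be the interval of logarithmic length $1/V_*$ that starts at $s_*$ and extends away from $s_n$. For $x\in\mathcal C_\tau$ and $s\in I$, inequality (A.4) yields
$$U_s\ge e^{w-W_s},\qquad\text{where } w=w(s)=t+\rho y-D(s)/2-\log(C\tau\sqrt T).$$
On $I$ we have $1+R\le C(1+U_s)(1+\sqrt T|\log\rho|)$, and also $\sqrt T\int_IU_s\,ds/s\ge c$. For any fixed $s_0$ and large $n$, Fubini's theorem therefore gives
$$\mathbb E[(1+R)\mathbb 1_{\mathcal C_\tau}]\le C\sqrt T\int_{s_0}^\infty(1+\sqrt T|\log\rho|)\,\mathcal J(s)\,\frac{ds}s, \tag{A.5}$$
where $\mathcal J(s)=\mathbb E[(U_s+U_s^2)\mathbb 1\{U_s\ge e^{w-W_s}\}]$.

Separating the cases $W\ge w$ and $W<w$ shows that
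$$(U+U^2)\,e^{-W}\,\mathbb 1\{U\ge e^{w-W}\}\le2e^{-w}(1+U^4)\,e^{-|W-w|}.$$
By (A.3) and Lemma 3,
$$\mathcal J(s)\le Ce^{D(s)/2-w}\int_0^\infty f_s(u)\,e^{-s|u-w/s|}\,du,\qquad f_s(u)=\Big(1+\frac{u+A_2(s)}T\Big)^2\bar g(u).$$
We bound this integral using three facts.

- The function $\log f_s$ is Lipschitz on $[0,\infty)$, with a constant that does not depend on $s$ or $n$. We take $s_0$ larger than twice this constant.
- We have $|w/s-T/\rho|\le1+1/\rho$, because $D(s)\le D\max(1,\rho)$ and $D/s_n\to0$.
- We have $f_s(T/\rho)\le C(\rho+1/\rho)^CT^{m/2-1}e^{-T/\rho}$, because $A_2(s)\le A_2\max(1,\rho^2)$ and $A_2=O(T)$.

The integral is thus at most $Cs^{-1}T^{m/2-1}e^{-T/\rho+C\Delta}$, and
$$n\mathcal J(s)\le C\tau\,\frac{T^{(m+1)/2}}t\exp\big(D(s)-\rho y-T/\rho+C\Delta\big).$$
Concavity and (A.1) give $D(s)\le D+(\rho-1)A_1=\rho A_1+2T+\log t$. Since $T^{(m+1)/2}\le Ce^{c_n}$, we get
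$$n\mathcal J(s)\le C\tau\exp\big(-\xi-(T-C)\Delta+(1-\rho)(c_n+\xi)\big).$$
Now $1-\rho\le\sqrt\Delta$ and $c_n+\xi>0$, so
$$(1-\rho)(c_n+\xi)\le\frac34T\Delta+\frac{c_n^2}T+\frac{\xi^2}{2T}\le\frac34T\Delta+\frac\xi2+C.$$
As $\Delta\ge\log^2\rho$, we conclude that $n\mathcal J(s)\le C\tau e^{-\xi/2}\exp(-T\log^2(\rho)/5)$. Substituting in (A.5) and integrating in the variable $\sqrt T\log\rho$ ends the proof. $\square$

**Lemma 5.** *For fixed $\xi\in\mathbb R$ and $\tau>0$,*
$$n\,\mathbb P(X\in\mathcal C_\tau)\to\tau e^{-\xi}\qquad\text{and}\qquad n^2\,\mathbb P(X_1,X_2\in\mathcal C_\tau,\ \|X_1-X_2\|\le2h)\to0 .$$

*Proof.* All quantities are now taken at $s=s_n$. Put
$$v^2=2T+\tfrac32A_2,\qquad\bar w=t+y-D/2-\log v,\qquad\mathcal E_K=\{x:W\ge\bar w-K\}.$$
By (A.4), for each $R_0$ there is a $K$ such that $\mathcal C_\tau\cap\{R\le R_0\}\subset\mathcal E_K$ for large $n$. Lemma 4 and Markov's inequality then give
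$$\lim_{K\to\infty}\limsup_n\ n\,\mathbb P(X\in\mathcal C_\tau\setminus\mathcal E_K)=0. \tag{A.6}$$

It suffices to argue along subsequences on which $A_2/(2v^2)\to\sigma^2\in[0,1/3]$. Let $u_n=(\bar w+u)/s_n$, which equals $T+o(1)$ for fixed $u$. By (A.3),
$$n\,\mathbb E[f(\zeta)\mathbb 1_{\mathcal E_K}]=\frac{ve^{D-y}g(T)}{s_n}\int_{-K}^\infty e^{-u}\,\frac{g(u_n)}{g(T)}\,\mathbb E[f(Z)|S=u_n]\,du. \tag{A.7}$$
By Lemma 3, (A.1) and the definition of $c_n$, the factor before the integral tends to $e^{-\xi}\sqrt{(1-\sigma^2)/(2\pi)}$. The ratio $g(u_n)/g(T)$ tends to 1 and is at most $Ce^{|u|/2}$.

Fix $u$ and condition on $S=u_n$. By Lemma 3 ii), outside an event of vanishing probability we may take $Z_j=\eta_j/\sqrt{1-\lambda_j}$ for $j>m$, with independent standard normal $\eta_j$. Then $\frac12\sum_{j\le m}Z_j^2=T+O_{\mathbb P}(1)$. Since $\sum_{j>m}\lambda_j/(1-\lambda_j)<\infty$ and $(1-a_1)T\to0$,
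$$M=A_1+T+\frac12\sum_{j>m}a_j(\eta_j^2-1)+O_{\mathbb P}(1),\qquad V^2=v^2+O_{\mathbb P}(1+\sqrt{A_2}).$$
We have $c_n/v\to0$. Lyapunov's theorem, or Chebyshev's inequality if $\sigma=0$, shows that $(y-M)/V$ converges in distribution to $N_\sigma\sim\mathcal N(0,\sigma^2)$. By (A.2) and Lemma 2,
$$n\pi=e^{-u}\,v\,\Pi(y)\xrightarrow{d}e^{-u}\phi(N_\sigma).$$
Dominated convergence in (A.7) gives
$$n\,\mathbb P(X\in\mathcal C_\tau\cap\mathcal E_K)\to e^{-\xi}\sqrt{\frac{1-\sigma^2}{2\pi}}\ \mathbb E\min\Big(e^K,\frac\tau{\phi(N_\sigma)}\Big).$$
Since $\mathbb E[1/\phi(N_\sigma)]=\sqrt{2\pi/(1-\sigma^2)}$, the first claim follows from (A.6).

Formula (A.7) also shows that $n\mathbb P(X\in\mathcal E_K)$ is bounded. Given $X\in\mathcal E_K$, it shows that $\zeta_2$ has a nondegenerate normal limit if $m=1$. If $m\ge2$, then $\zeta_2/\sqrt{2T}$ converges to a coordinate of a uniform point on the unit sphere of $\mathbb R^m$. Both limits are non-atomic, and $\langle X,\varphi_2\rangle=\sqrt{\lambda_2(1+s_n\lambda_2)}\,\zeta_2$ with $s_n\to\infty$. The distance between two independent copies of $X$ conditioned on $\mathcal E_K$ therefore tends to infinity in probability. With (A.6), this proves the second claim. $\square$

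The remaining lemmas concern the responses.

**Lemma 6.** *Uniformly over $\mathcal P$ and $x\in E$, as $\beta\to1$,*
$$\log e(\beta|x)=\gamma(x)\Big(\log\frac{\theta(x)}{1-\beta}-\log(\gamma(x)^{-1}-1)\Big)+O((1-\beta)^\delta).$$
*If $e_\gamma$ is the expectile of level $\beta_n$ of the Pareto law with index $\gamma$, then $\log(e_{\gamma'}/e_\gamma)\ge(\gamma'-\gamma)(\Lambda_n-C)$ for $\gamma_-\le\gamma\le\gamma'\le\gamma_+$.*

*Proof.* The expectile is the solution $z$ of
$$(2\beta-1)\int_z^\infty\bar F(u|x)\,du=(1-\beta)\big(z-\mathbb E[Y|X=x]\big).$$
By $(\mathcal H)$, the conditional mean is uniformly bounded and the integral is $\frac{\theta\gamma}{1-\gamma}z^{1-1/\gamma}(1+O(z^{-\nu}))$. Hence $z\to\infty$ uniformly, and
$$\frac{\theta\gamma}{1-\gamma}z^{-1/\gamma}=(1-\beta)\big(1+O(z^{-\nu}+z^{-1}+1-\beta)\big).$$
This gives the expansion.

Expectiles are monotone and commute with increasing affine maps. Bounding the convex function $z\mapsto z^{\gamma'/\gamma}$ from below by its tangent at $e_\gamma$ therefore gives $e_{\gamma'}\ge e_\gamma^{\gamma'/\gamma}$. The second claim now follows from the first. $\square$

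**Lemma 7.** *Let $h\to0$, $0<\varepsilon<1/2$, and let $P$ be an orthogonal projection of $E$. Let $b_l$ be finitely many points in its range, at mutual distances larger than $2h$. For signs $\omega_l=\pm1$, consider the conditional Pareto law with*
$$\gamma_\omega(x)=\frac{\gamma_-+\gamma_+}2+L\sum_l\omega_l\,(h-\|Px-b_l\|)_+ .$$
*Suppose that $K$ of the balls $B(b_l,h)$ each contain some $PX_i$ within distance $\varepsilon h$ of the centre, and that together they contain $N$ of the $PX_i$. For large $n$, these laws belong to $\mathcal P$ and, for any estimators, the average over $\omega$ of*
$$\mathbb P_\omega\big(\mathcal L_n<(1-2\varepsilon)Lh\Lambda_n\mid\mathcal X_n\big)$$
*is at most $2^{-K}+CNh$.*

*Proof.* The summands have disjoint supports, so $\gamma_\omega$ is $L$-Lipschitz. Fix the signs of all balls other than the $K$ given ones. By Lemma 6, changing one of the $K$ remaining signs changes some $\log e(\beta_n|X_i)$ by at least $2(1-2\varepsilon)Lh\Lambda_n$. The $2^K$ events in question are therefore disjoint.

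Two Pareto laws with indices $\gamma,\gamma'\in[\gamma_-,\gamma_+]$ are within $C|\gamma-\gamma'|$ in total variation. Each of the $2^K$ laws of the responses is thus within $CNh$ of the law obtained by setting these $K$ signs to zero. Under this last law, the probabilities of the events sum to at most 1. $\square$

**Lemma 8.** *Let $\mathcal N$ be a set of $k$ indices determined by $\mathcal X_n$, and let $p=1-\alpha_n\to0$ with $kp/t\to\infty$. Put*
$$G(z)=\frac1k\sum_{l\in\mathcal N}\theta(X_l)z^{-1/\gamma(X_l)},\qquad\Psi(u)=\log G^{-1}(e^{-u}),\qquad\epsilon_n=C\big(\sqrt{t/(kp)}+p^\delta\big),$$
*with $C$ large. Then $1/\Psi'$ is the average of the $1/\gamma(X_l)$ with weights proportional to $\theta(X_l)e^{-\Psi/\gamma(X_l)}$. Uniformly over $\mathcal P$, with conditional probability at least $1-2Jn^{-2}$, the empirical quantiles on $\mathcal N$ satisfy*
$$|\log\hat q_n(1-p/j)-\Psi(\log(j/p))|\le\epsilon_n,\qquad1\le j\le J.$$
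*On this event, $\hat\gamma$ is within $C\epsilon_n$ of an average of $\Psi'$ over $[\log(1/p),\log(J/p)]$.*

*Proof.* The first claim follows by differentiation. Let $z_\pm=e^{\pm\epsilon_n}G^{-1}(p/j)$, so that $z_\pm\ge cp^{-\gamma_-}$. By $(\mathcal H)$ and $\gamma_+<1$, the expected number of responses in $\mathcal N$ above $z_+$ is at most $e^{-\epsilon_n/2}kp/j$. The expected number above $z_-$ is at least $e^{\epsilon_n/2}kp/j$. By Chernoff's inequality, each count falls on the wrong side of $kp/j$ with probability at most $\exp(-ckp\epsilon_n^2)\le n^{-2}$. The last claim follows from $\sum_{j\le J}\log j=\log(J!)$. $\square$

### A.2 Proofs of main results

**Proof of Theorem 1.** Fix $\xi$ and let $h=h_n(\xi)$. Call $X_i$ isolated if $B(X_i,h)$ contains no other observation. Let $N_n$ count the isolated points, and let $N_{n,\tau}$ count those in $\mathcal C_\tau$.

Condition on $X_1,\dots,X_r\in\mathcal C_\tau$. By Lemma 5, the variables $n\pi(X_i,h)$, $i\le r$, converge to independent uniform variables on $(0,\tau)$, and the $r$ balls are disjoint with probability tending to 1. When they are disjoint, all $r$ points are isolated with conditional probability $(1-\sum_{i\le r}\pi(X_i,h))^{n-r}$. The $r$th factorial moment of $N_{n,\tau}$ therefore tends to $(e^{-\xi}(1-e^{-\tau}))^r$. So $N_{n,\tau}$ has a Poisson limit with mean $e^{-\xi}(1-e^{-\tau})$.

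Since $e^{2D}\ge t^2$, Lemma 4 gives, for $\tau\ge1$,
$$\mathbb E(N_n-N_{n,\tau})\le n\,\mathbb E\big[e^{-n\pi(X,h)/2}\mathbb 1_{\{X\notin\mathcal C_\tau\}}\big]\le C\int_\tau^\infty ue^{-u/2}\,du+ne^{-t^2/2}.$$
Letting $\tau\to\infty$ shows that $N_n$ has a Poisson limit with mean $e^{-\xi}$. By the second part of Lemma 5, it also shows that the isolated points are more than $2h$ apart with probability tending to 1. The Gumbel limit follows because $\{H_n\le h\}=\{N_n=0\}$. As $c_n=o(T)$, we get $H_n/r_n\to1$.

Now let $d=\infty$, so that $\log t=o(T)$. Apply Lemma 4 with $\xi=\varepsilon T$, $0<\varepsilon<1$, and $\tau=32(k_n+t)$. With probability tending to 1, no $X_i$ lies in $\mathcal C_\tau$. Given $X_i\notin\mathcal C_\tau$, the number of other points in $B(X_i,h)$ is binomial with mean at least $16(k_n+t)$. It is smaller than $k_n$ with probability at most $n^{-2}$. Hence $H_n^2\le H_{n,k_n}^2\le(1+\varepsilon+o(1))r_n^2$ with probability tending to 1. $\square$

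**Proof of Theorem 2.** *Part i).* Fix $K$. By the preceding proof, there are $K$ isolated points at radius $h=h_n(\xi)\sim r_n$, more than $2h$ apart, with a limiting probability that tends to 1 as $\xi\to-\infty$. Apply Lemma 7 with these points as centres, $P$ the identity and $N=K$. The result follows because $K$ and $\varepsilon$ are arbitrary.

*Part ii).* We construct deterministic centres. Let $P$ project on the first $d_n$ eigenfunctions, and put $\underline D(s)=\sum_{j\le d_n}\log(1+s\lambda_j)$ and $\Theta=1+4/\varepsilon$. We first choose $d_n$, $s\to\infty$ with $t/s\to\infty$, and $h\to0$, so that
$$\underline D(s)-d_n\log\Theta-sh^2/2-t/s-\log t\to\infty. \tag{A.8}$$

In Example 1, take $\varepsilon$ arbitrarily small, $s=s_n$, $h=(1-\varepsilon)r_n$ and $d_n=\#\{j:s\lambda_j\ge1\}$. Both $d_n$ and $D-\underline D(s)$ are at most $2A_1$, and $A_1+\log t=o(T)$. The left-hand side of (A.8) is therefore $(1-(1-\varepsilon)^2+o(1))T$.

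In Example 2, take $\varepsilon=1/4$ and $d_n=\#\{j:s\lambda_j\ge3\Theta\}$. Then $\underline D(s)-d_n\log\Theta\ge d_n\ge c_0s^{1/b}$ for some $c_0>0$. Choose $s$ and $h$ such that $t/s=sh^2/2=c_0s^{1/b}/3$. Then (A.8) holds and $h\asymp r_n$.

Let $\mathcal C$ be the set of $x$ in the range of $P$ with $\mathbb P(PX\in B(x,h))\le1/n$. Apply (A.2) to $PX$. Since $\Pi_s\le1$, the set $\mathcal C$ contains $\{W_s\ge w\}$, where $w=t+sh^2/2-\underline D(s)/2$. Note that $w/s=t/s+o(1)$.

The density $e^{-u}/\sqrt{\pi u}$ of $Z_1^2/2$ is decreasing. The density of $\|PX\|^2/2$ is thus at least $\mathbb P(S<u)\,e^{-u}/\sqrt{\pi u}$. Restricting (A.3) to $w\le W_s\le w+1$ gives
$$n\,\mathbb P(PX\in\mathcal C)\ge c\exp\big(\underline D(s)-sh^2/2-t/s-\log t\big).$$

Take a maximal $\varepsilon h$-separated subset of $\mathcal C$. The balls of radius $\varepsilon h$ around its points, which we call inner balls, cover $\mathcal C$. By a volume comparison, at most $\Theta^{d_n}$ of these points lie within $2h$ of any one of them. Greedy colouring splits them into at most $\Theta^{d_n}$ classes, each with mutual distances larger than $2h$.

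By (A.8), one class contains finitely many points $b_l$ whose inner balls have total probability $p_n\le1/2$, with $np_n\to\infty$. Each $B(b_l,h)$ has probability at most $1/n$, because $b_l\in\mathcal C$.

Fix $K$. With probability tending to 1, at least $K$ of the $PX_i$ fall in inner balls. The first $K$ of them fall in distinct balls, except with probability at most $K^2/(np_n)$. Given their indices and positions, the law of every other $PX_i$ has density at most $1/(1-p_n)\le2$ with respect to that of $PX$. The number $N$ in Lemma 7 thus has conditional expectation at most $3K$.

Integrating the bound of Lemma 7 over $\mathcal X_n$ shows that the average over $\omega$ of $\mathbb P_\omega(\mathcal L_n<(1-2\varepsilon)Lh\Lambda_n)$ is at most $2^{-K}+o(1)$. Since $K$ is arbitrary, the proof is complete. $\square$

**Proof of Theorem 3.** Suppose that the neighbours of $x$ lie in $B(x,h)$, and work on the event of Lemma 8. Under (5.1), $\epsilon_n=O(t^{-1/2})$, which is $o(r_n)$ by Lemma 1.

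The derivative $\Psi'$ lies between the smallest and the largest of the $\gamma(X_l)$. Likewise, $\Psi(\log(1/p))$ lies between the smallest and the largest of the $\gamma(X_l)\log(\theta(X_l)/p)$. Hence
$$|\hat\gamma(x)-\gamma(x)|\le Lh+C\epsilon_n,\qquad\Big|\log\hat q_n(\alpha_n|x)-\gamma(x)\log\frac{\theta(x)}p\Big|\le Lh\log\frac1p+C(h+\epsilon_n).$$
Since $\Lambda_n\ge\log(1/p)$, Lemma 6 gives, for small $h$,
$$\left|\log\frac{\tilde e^W(x)}{e(\beta_n|x)}\right|\le(Lh+C\epsilon_n)\Lambda_n+C(h+\epsilon_n). \tag{A.9}$$
Take $h=H_{n,k_n}$, which is $r_n(1+o_{\mathbb P}(1))$ by Theorem 1. The events of Lemma 8 hold at all the $X_i$ with conditional probability at least $1-2J/n$, uniformly over $\mathcal P$. The result follows because $\Lambda_n\to\infty$. $\square$

**Proof of Proposition 1.** Let $Y_i$ be the largest response, so that $\log Y_i=\gamma_0t+O_{\mathbb P}(1)$. An expectile of level at least $1/2$ is at least the mean, so $\hat e_n(\alpha_n|X_i)\ge Y_i/k_n$. Lemma 8 gives $\max_l|\hat\gamma(X_l)-\gamma_0|=o_{\mathbb P}(1)$. By Lemma 6,
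$$\log\frac{\hat e^W(X_i)}{e(\beta_n|X_i)}\ge\log Y_i-O_{\mathbb P}(\log t)-o_{\mathbb P}(\Lambda_n)=(\gamma_0-o_{\mathbb P}(1))\,t.\qquad\square$$

**Proof of Proposition 2.** Fix $0<\varepsilon<1/2$. By Theorem 1, $\hat h\ge(1-\varepsilon)r_n$ with probability tending to 1. Recall that $-\log\pi(0,h)\sim Ch^{-\tau_1}$, and note that $r_n^{-\tau_1}=o(t)$. With probability tending to 1, the ball $B(0,(1-\varepsilon)r_n)$ therefore contains at least $\sqrt n$ observations. The proportion of these lying in $B(0,(1-2\varepsilon)r_n)$ is $o_{\mathbb P}(1)$.

The balls $B(0,h)$ with $h\ge(1-\varepsilon)r_n$ define at most $n$ sets of indices. Lemma 8 thus applies to all of them at once, with $\epsilon_n=o(r_n)$.

Here $\theta=1$ and $\Psi>0$, so the weights in Lemma 8 increase with $\gamma(X_l)$. The total weight of the points in $B(0,(1-2\varepsilon)r_n)$ is at most their proportion, hence $o_{\mathbb P}(1)$. Every other point has $\gamma(X_l)\ge\gamma(0)+(1-2\varepsilon)Lr_n$, and no point has $\gamma(X_l)<\gamma(0)$. It follows that
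$$\Psi'\ge\gamma(0)+(1-2\varepsilon-o_{\mathbb P}(1))\,Lr_n,$$
uniformly over these balls. The same bound holds for $\hat\gamma(0)$, and $\varepsilon$ is arbitrary. $\square$
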